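\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\hd}{\widehat\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tof}{\xrightarrow{f}}

\begin{document}

\title[Exact relative subgradients]{Exact relative subgradients: decomposition rules, mean value theorems and convexity}
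\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regular subdifferential of a function $f$ relative to a closed set $\Omega$ keeps only those Fr\'echet subgradients of $f+\delta_\Omega$ that correspond to tangent vectors of $\Omega$. We study what this restriction discards, for lower semicontinuous $f$ on a reflexive space whose norm and dual norm are locally uniformly convex. Suppose that the tangent cone of $\Omega$ is lower semicontinuous. We prove that every Fr\'echet subgradient can be replaced, at a nearby point and without perturbing $f$, by a relative one that is almost as close to finitely many prescribed tangent vectors. The resulting approximation property characterizes such sets. It follows that every limiting subgradient of $f+\delta_\Omega$ is a relative limiting subgradient plus a Clarke normal, with no qualification condition. In finite dimensions this decomposition holds on every closed set, whereas for general closed subsets of a Hilbert space it can fail. On an arbitrary closed convex set we obtain a mean value theorem with exact relative subgradients, and we prove that $f$ is convex if and only if its regular relative subdifferential is monotone.
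\end{abstract}

\maketitle

\section{Introduction}

Subgradients are useful because they give back information about the function. The approximate mean value theorem of Zagrodny \cite{Zag} bounds the increments of a lower semicontinuous (lsc) function by its subgradients. By the theorems of Poliquin \cite{Pol} and of Correa, Jofr\'e and Thibault \cite{CJT}, such a function is convex exactly when its subdifferential is monotone; see also \cite{Mor}. For a function $f$ considered on a closed set $\Omega$, these results apply to the function $f_\Omega$ that equals $f$ on $\Omega$ and $\infty$ elsewhere. However, the subgradients of $f_\Omega$ mix the variation of $f$ along $\Omega$ with the normals to $\Omega$, and they can be unbounded even when $f$ is constant.

Several recent constructions remove the normal part. The authors of \cite{MLYY} and \cite{YMLY} projected onto the tangent cone and characterized relative Lipschitzian properties on convex sets and on smooth manifolds in $\R^n$, respectively. The authors of \cite{MWY} intersected $\epsilon$-normals with the image $J(T(x,\Omega))$ of the tangent cone under the duality mapping, and developed a calculus relative to convex sets in reflexive spaces. Related finite-dimensional constructions appear in \cite{QTY}. Thinh, Chuong and Qin \cite{TCQ} introduced the relative subdifferentials
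\[
\hd^\epsilon_\Omega f(x):=\hd_\epsilon f_\Omega(x)\cap J(T(x,\Omega)),\qquad \hd_\Omega f(x):=\hd^0_\Omega f(x),
\]
and their limiting version $\partial_\Omega f$. For a segment $\Omega=[a,b]$ they gave a mean value theorem with $\epsilon>0$. They also showed that a function which is locally Lipschitz relative to the segment is convex on it if and only if $\partial_{[a,b]}f$ is monotone.

Behind these results lies the question whether the intersection discards anything except normals. In its limiting form, the question is whether
\begin{equation}\label{D}\tag{D}
\partial f_\Omega(\bar x)\subset\partial_\Omega f(\bar x)+N^c(\bar x,\Omega),
\end{equation}
where $N^c$ is the Clarke normal cone. A sharper form asks whether the \emph{exact} relative subgradients, those with $\epsilon=0$, already suffice.

Two cases of \eqref{D} are within reach of earlier methods. On a smooth manifold in $\R^n$, one can project a subgradient onto the tangent space \cite[Proposition~3.3]{YMLY}. On a convex set chords are tangent, so penalization or the optimality conditions of \cite{TCQ} produce relative subgradients with $\epsilon>0$. Neither device is available on a general set. In infinite dimensions the case $\epsilon=0$ raises a second difficulty, even for convex sets. A penalized infimum need not be attained, and the perturbation that restores attainment can push the subgradient out of $J(T(x,\Omega))$, which may be nonconvex and have empty interior.

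We answer both forms of the question in the setting of \cite{TCQ}: the space is reflexive, its norm and dual norm are locally uniformly convex, and $f_\Omega$ is proper and lsc. Recall that $\Omega$ is \emph{sleek} if its tangent cone is lower semicontinuous. This class contains the closed convex sets and, in finite dimensions, consists of the Clarke regular sets. Our results are as follows.
\begin{itemize}
\item On a sleek set, every Fr\'echet subgradient of $f_\Omega$ can be replaced by an exact relative subgradient at a nearby point, with control of its norm and of its values on finitely many tangent vectors (Theorem~\ref{main}). The resulting approximation property holds only on sleek sets (Theorem~\ref{char}).
\item Inclusion \eqref{D} holds on all sleek sets and, in finite dimensions, on all closed sets (Theorem~\ref{dec}). No Lipschitz, qualification or normal compactness condition is needed. The inclusion fails for some closed subset of a Hilbert space.
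\item On every closed convex set, the mean value theorem holds with exact relative subgradients, and $f$ is convex if and only if $\hd_\Omega f$ is monotone (Theorems~\ref{mvt} and~\ref{conv}).
\end{itemize}

The proofs use the Borwein--Preiss variational principle \cite{BP}. The idea of making a sequence of nearly extremal choices while keeping an estimate at all intermediate scales goes back to the differentiability theorem of Preiss \cite{Pre}. The way we obtain norm convergence without uniform convexity is in the spirit of Lau's theorem on nearest points \cite{Lau}. From \cite{TCQ} we use only the definitions.

Section~2 collects notation and tools. Section~3 constructs exact relative subgradients, and Section~4 proves the decomposition rule. Section~5 treats mean value theorems and convexity. Section~6 lists what remains open.

\section{Preliminaries and Variational Tools}

Throughout, $X$ is a real reflexive Banach space, and the norms of $X$ and $X^*$ are locally uniformly convex. In finite dimensions this means that the norm is smooth and strictly convex. Both norms are then $C^1$ away from the origin. The duality mapping $J:=\nabla\frac12\|\cdot\|^2$ is a homeomorphism of $X$ onto $X^*$, and $J^{-1}$ is the duality mapping of $X^*$. We write $p,q$ for elements of $X^*$, $\B(z,r)$ for closed balls, and $\delta_S$ for the indicator function of $S$.

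We measure the closeness of $v\in X$ and $p\in X^*$ by Alber's functional \cite{Alb},
\begin{equation}\label{Q}
Q(v,p):=\tfrac12\|v\|^2-\la p,v\ra+\tfrac12\|p\|^2\ \ge\ \tfrac12\big(\|v\|-\|p\|\big)^2 .
\end{equation}
In a Hilbert space, $Q(v,p)=\frac12\|v-p\|^2$. In general, $Q$ is convex in each variable, is Lipschitz on bounded sets, and vanishes exactly when $p=Jv$. Local uniform convexity gives
\begin{equation}\label{lur}
\|w\|=\|h_k\|=1,\quad \la Jw,h_k\ra\to1\quad\Longrightarrow\quad h_k\to w,
\end{equation}
and likewise in $X^*$. Together with \eqref{Q}, this yields
\begin{equation}\label{Qconv}
Q(v_k,p)\to0\ \Rightarrow\ v_k\to J^{-1}p,\qquad Q(v,p_k)\to0\ \Rightarrow\ p_k\to Jv .
\end{equation}

\begin{defi}
Let $x\in\Omega\subset X$.

(i) The \emph{tangent cone} $T(x,\Omega)$ is the closed cone of all norm limits of $(y_k-x)/\tau_k$ with $y_k\in\Omega$ and $\tau_k\to0^+$.

(ii) The \emph{Clarke tangent cone} $T^c(x,\Omega)$ is the closed convex cone of all $v$ such that $d(y+\tau v,\Omega)/\tau\to0$ as $y\to x$ in $\Omega$ and $\tau\to0^+$. Its polar is the \emph{Clarke normal cone} $N^c(x,\Omega)$.

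(iii) A closed set $\Omega$ is \emph{sleek} if, for all $x\in\Omega$ and $v\in T(x,\Omega)$, we have $d(v,T(y,\Omega))\to0$ as $y\to x$ in $\Omega$.
\end{defi}

On a sleek set, $T(x,\Omega)=T^c(x,\Omega)$, so the tangent cones are convex \cite[Theorem~4.1.8]{AF}. A closed convex set $C$ is sleek, and $C-x\subset T(x,C)$ for $x\in C$. In finite dimensions, a closed set is sleek if and only if it is Clarke regular at each of its points \cite[Corollary~6.29]{RW}.

Let $f:X\to\R\cup\{\infty\}$ be proper and lsc. We equip $\dom f$ with the metric
\[
d_f(x,y):=\|x-y\|+|f(x)-f(y)|
\]
and write $x_k\tof x$ for convergence in this metric. For $x\in\dom f$ and $\epsilon\ge0$, put
\[
\hd_\epsilon f(x):=\Big\{p\in X^*\ \Big|\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\la p,h\ra}{\|h\|}\ge-\epsilon\Big\}.
\]
The Fr\'echet subdifferential is $\hd f:=\hd_0f$, and $\widehat N(x,S):=\hd\delta_S(x)$. The limiting subdifferential $\partial f(\bar x)$ consists of the weak limits of sequences $p_k\in\hd_{\epsilon_k}f(x_k)$ with $x_k\tof\bar x$ and $\epsilon_k\to0$. All subdifferentials are empty outside $\dom f$.

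\begin{defi}[Relative subdifferentials \cite{TCQ}]
Let $\Omega$ be closed. We say that $f$ is \emph{lsc relative to} $\Omega$ if $f_\Omega$ is proper and lsc on $X$. For such $f$, put
\[
\hd_\Omega^\epsilon f(x):=\hd_\epsilon f_\Omega(x)\cap J(T(x,\Omega)),\qquad \hd_\Omega f(x):=\hd_\Omega^0f(x).
\]
The set $\partial_\Omega f(\bar x)$ consists of the weak limits of sequences $p_k\in\hd^{\epsilon_k}_\Omega f(x_k)$ with $x_k\tof\bar x$ and $\epsilon_k\to0$. We denote by $\partial^0_\Omega f(\bar x)$ the subset obtained with $\epsilon_k=0$ for all $k$.
\end{defi}

In \cite{TCQ}, $\epsilon$-subgradients are defined through $\epsilon$-normals to the epigraph. By \cite[Theorem~1.86]{Mor}, this leads to the same $\hd_\Omega f$ and $\partial_\Omega f$. Since everything depends only on $f_\Omega$, we assume in the proofs that $f=f_\Omega$.

We use the Borwein--Preiss principle in the following form.

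\begin{lem}\label{bp}
Let $Z$ be $X$ or $X^*$, let $g:Z\to\R\cup\{\infty\}$ be lsc, and let $c,z_0\in Z$, $a\ge0$ and $b,\lambda>0$. Suppose that $G:=g+a\|\cdot-c\|$ is nonnegative and $G(z_0)<b\lambda/4$. Then there is $z$ such that $\|z-z_0\|<\lambda$, $G(z)<b\lambda/4$,
\[
g\ge g(z)-(a+b)\|\cdot-z\|\ \text{ on }Z,\qquad\text{and}\qquad \hd g(z)\cap\B(0,a+b)\ne\emptyset .
\]
\end{lem}

\begin{proof}
For small $s>0$, the function $G_s:=g+a(s^2+\|\cdot-c\|^2)^{1/2}\ge G$ still satisfies $G_s(z_0)<b\lambda/4$. Apply \cite[Theorem~2.5.2]{BZ} to $G_s$ with the weights $b2^{-i-1}$, $i\ge0$, and the gauge
\[
\rho(z,z'):=\big(\lambda^2/16+\|z-z'\|^2\big)^{1/2}-\lambda/4 .
\]
It gives points $z$ and $z_i$ such that $\rho(z,z_0)\le\lambda/2$, $G_s(z)\le G_s(z_0)$, and $z$ minimizes $G_s+\sum_{i\ge0}b2^{-i-1}\rho(\cdot,z_i)$. Hence $\|z-z_0\|<\lambda$, and $z$ minimizes the sum of $g$ and a $C^1$ function with Lipschitz constant $a+b$.
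\end{proof}

\begin{remark}\label{epsrem}
Let $q\in\hd_\epsilon f(y)$ and $\epsilon'>\epsilon$. Apply Lemma~\ref{bp} to $f-f(y)-\la q,\cdot-y\ra$ restricted to a small closed ball about $y$, with $c=z_0=y$, $\epsilon<a<a+b=\epsilon'$, and $\lambda$ small. We find points arbitrarily $d_f$-close to $y$ at which $f$ has a Fr\'echet subgradient in $\B(q,\epsilon')$. In particular, one may take $\epsilon_k=0$ in the definition of $\partial f$.
\end{remark}

We also need the fuzzy sum rule \cite[Theorem~2.33]{Mor}. It states that if $g_1$ is locally Lipschitz and $g_2$ is lsc on a reflexive space, and $g_1+g_2$ has a finite local minimum at $z$, then for each $\eta>0$ there are $z_1,z_2\in\B(z,\eta)$ with $0\in\hd g_1(z_1)+\hd g_2(z_2)+\B(0,\eta)$.

\section{Exact Relative Subgradients and Their Properties}

This section contains the main theorem and shows that its assumption on the set is the natural one.

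\begin{thm}[Exact relative subgradients]\label{main}
Let $\Omega$ be sleek and let $f$ be lsc relative to $\Omega$. Let $p_0\in\hd f_\Omega(x_0)$, $v_1,\dots,v_m\in T(x_0,\Omega)$ and $\epsilon>0$. Then there are $x\in\Omega$ and $p\in\hd_\Omega f(x)$ such that $d_f(x,x_0)<\epsilon$,
\begin{equation}\label{main1}
Q(v_j,p)<Q(v_j,p_0)+\epsilon\qquad(j=1,\dots,m),
\end{equation}
and
\begin{equation}\label{main2}
\|p\|<\|p_0\|+\epsilon,\qquad \la p,v_j\ra>\la p_0,v_j\ra-\epsilon\qquad(j=1,\dots,m).
\end{equation}
\end{thm}

The point has to move in general. For $f(x)=-x$ on $\Omega=[0,\infty)$, we have $\hd f_\Omega(0)=(-\infty,-1]$ and $\hd_\Omega f(0)=\emptyset$.

The pair $(x,p)$ will be the limit of an iteration. A limit of Fr\'echet subgradients is usually not a Fr\'echet subgradient, so we first set up a class of estimates that survive the limit. Until the proof of Theorem~\ref{main}, $f$ is any proper lsc function on $X$. For a nonempty bounded set $D\subset X^*$, put $\iota_D(h):=\inf_{p\in D}\la p,h\ra$. This function is Lipschitz, and
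\begin{equation}\label{iota}
\B(q,s)\subset D\quad\Longrightarrow\quad \iota_D(h)\le\la q,h\ra-s\|h\| .
\end{equation}
We write $D'\Subset D$ if $D'+\B(0,\kappa)\subset D$ for some $\kappa>0$. In that case $\iota_{D'}\ge\iota_D+\kappa\|\cdot\|$.

\begin{defi}\label{window}
A \emph{window} is a triple $\W=(V,W,D)$, where $V\subset X$ is open, $W\subset V\cap\dom f$ is $d_f$-open, and $D\subset X^*$ is nonempty, bounded, open and convex.

(i) The set $\A(\W)$ consists of the pairs $(x,p)$ with $x\in W$ and $p\in\hd f(x)\cap D$ such that, for some $\kappa>0$ and all $y\in V$,
\begin{equation}\label{adm}
f(y)\ge f(x)+\iota_D(y-x)+\kappa\|y-x\| .
\end{equation}
We denote by $P(\W)$ the norm closure of $\{p\mid(x,p)\in\A(\W)\text{ for some }x\}$.

(ii) A window $\W'=(V',W',D')$ \emph{refines} $\W$, written $\W'\prec\W$, if $\cl W'\subset V'\subset V$, the $d_f$-closure of $W'$ lies in $W$, $D'\Subset D$, and \eqref{adm} holds with some $\kappa>0$ for all $x\in W'$ and $y\in V\setminus V'$.
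\end{defi}

Here $\cl$ is the norm closure, while diameters of the sets $W$ always refer to $d_f$. If $\W'\prec\W$, then
\begin{equation}\label{transfer}
\left.\begin{aligned}
&x\in W',\quad p\in\hd f(x)\cap D,\\
&f\ge f(x)+\iota_{D'}(\cdot-x)\ \text{ on }V'
\end{aligned}\ \right\}\quad\Longrightarrow\quad(x,p)\in\A(\W).
\end{equation}
In particular, $\A(\W')\subset\A(\W)$.

\begin{lem}\label{refine}
Let $p\in\hd f(x)$ lie in a bounded open convex set $D'$. Let $V'$ be the open ball of radius $\rho$ about $x$, let $W':=\{x'\mid d_f(x',x)<\sigma\}$, and put $\W':=(V',W',D')$. For every small $\rho>0$, the following hold for all sufficiently small $\sigma\in(0,\rho)$:

{\rm (i)} $(x,p)\in\A(\W')$;

{\rm (ii)} $\W'\prec\W$, if $\W=(V,W,D)$ is a given window with $(x,p)\in\A(\W)$ and $D'\Subset D$.
\end{lem}

\begin{proof}
Assertion (i) follows from \eqref{iota} and the definition of $\hd f(x)$. For (ii), take $\rho$ so small that $V'\subset V$. The other inclusions in Definition~\ref{window}(ii) hold for small $\sigma$. Let $\kappa$ be as in \eqref{adm} for $x$, let $R$ be a Lipschitz constant of $\iota_D$, and let $(1+R)\sigma\le\kappa\rho/2$. For $x'\in W'$ and $y\in V\setminus V'$, we have $\|y-x\|\ge\rho$, and so
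\[
f(y)-f(x')-\iota_D(y-x')\ge\kappa\|y-x\|-(1+R)\sigma\ge\tfrac\kappa2\|y-x\|\ge\tfrac\kappa4\|y-x'\| .\qedhere
\]
\end{proof}

\begin{lem}\label{limit}
Let $\W_k=(V_k,W_k,D_k)$, $k\ge0$, be windows with $\W_{k+1}\prec\W_k$ and $\A(\W_k)\ne\emptyset$. If $\diam W_k\to0$ and $\diam D_k\to0$, then $\bigcap_k\A(\W_k)\ne\emptyset$.
\end{lem}

\begin{proof}
Pick $(x_k,p_k)\in\A(\W_k)$. Then $x_k\to x$, $f(x_k)\to\alpha\in\R$ and $p_k\to p$, where $x\in V_j$ and $p\in D_j$ for all $j$. Since $(x_k,p_k)\in\A(\W_j)$ for $k\ge j$, letting $k\to\infty$ gives
\[
f(y)\ge\alpha+\iota_{D_j}(y-x)\ge\alpha+\la p,y-x\ra-(\diam D_j)\|y-x\|\qquad(y\in V_j).
\]
Taking $y=x$ and using lower semicontinuity, we get $f(x)=\alpha$. Hence $x_k\tof x$, so $x\in W_j$ for all $j$. The displayed estimate now shows that $p\in\hd f(x)$. By \eqref{transfer}, it also shows that $(x,p)\in\A(\W_{j-1})$ for all $j\ge1$.
\end{proof}

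The next two statements turn normals to the set of subgradients into directions in the domain of $f$. We first find a single chord.

\begin{lem}\label{chord}
Let $\W=(V,W,D)$ be a window, $\bar p\in P(\W)\cap D$ and $0\ne-w\in\widehat N(\bar p,P(\W))$. For every $\epsilon>0$ there are $(x',p')\in\A(\W)$, $x\in\dom f$ and $\tau\in(0,\epsilon)$ such that
\[
\|p'-\bar p\|<\epsilon\qquad\text{and}\qquad\Big\|\frac{x-x'}{\tau}-w\Big\|<\epsilon .
\]
\end{lem}

\begin{proof}
We may assume that $\|w\|=1$ and $\epsilon<1$. By \eqref{lur}, choose $\eta\in(0,\epsilon/32)$ such that
\begin{equation}\label{c0}
\|u\|=1,\quad\la Jw,u\ra>1-4\eta\quad\Longrightarrow\quad\|u-w\|<\epsilon/2 .
\end{equation}
Choose $t\in(0,\epsilon/3)$ so small that the open ball $D'$ of radius $3t$ about $\bar p$ satisfies $D'\Subset D$ and
\begin{equation}\label{c1}
\la p'-\bar p,w\ra>-\eta t\qquad\text{for all }p'\in P(\W)\cap D'.
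\end{equation}
Take $(x,p)\in\A(\W)$ with $\|p-\bar p\|<\eta t$. For small $\rho>0$, let $\W'=(V',W',D')\prec\W$ be given by Lemma~\ref{refine}. Put
\[
g(h):=f(x+h)-f(x)-\la p,h\ra+\delta_{\B(0,\rho)}(h).
\]
Since $p\in\hd f(x)$, we may assume that
\begin{equation}\label{c2}
g(h)+\eta t\|h\|\ge0\qquad\text{for all }h .
\end{equation}

We claim that there are arbitrarily small $h$ with
\begin{equation}\label{c3}
g(h)+t\la Jw,h\ra+t(1-3\eta)\|h\|<0 .
\end{equation}
Otherwise we can take $\rho$ so small that the left-hand side is nonnegative everywhere. Apply Lemma~\ref{bp} to $g+t\la Jw,\cdot\ra$ with $c=z_0=0$, $a=t(1-3\eta)$, $b=\eta t$ and $\lambda$ small. With $q:=p-tJw$ and $s:=t(1-2\eta)$, it gives $x'\in W'$ and $p'$ such that
\begin{equation}\label{c4}
p'\in\hd f(x')\cap\B(q,s),\qquad f\ge f(x')+\la q,\cdot-x'\ra-s\|\cdot-x'\|\ \text{ on }V'.
\end{equation}
As $\B(q,s)\subset D'$, it follows from \eqref{iota} and \eqref{transfer} that $(x',p')\in\A(\W)$. But $\la p'-\bar p,w\ra<\eta t-t+s=-\eta t$, which contradicts \eqref{c1}. This proves the claim.

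Take a small $h$ satisfying \eqref{c3}, and put $\tau:=\|h\|>0$. By \eqref{c2} and \eqref{c3}, we have $\la Jw,-h/\tau\ra>1-4\eta$. Hence $\|h/\tau+w\|<\epsilon/2$ by \eqref{c0}. Inequality \eqref{c3} also gives $g(h)+\eta t\|h\|<4\eta t\tau$. Apply Lemma~\ref{bp} to $g$ with $c=0$, $z_0=h$, $a=\eta t$, $b=t$ and $\lambda=16\eta\tau$. We obtain $h'$ with
\[
\|h'-h\|<\epsilon\tau/2,\qquad 0\le g(h')+\eta t\|h'\|<4\eta t\tau .
\]
If $\tau$ is small enough, then $\tau<\epsilon$, the point $x':=x+h'$ lies in $W'$, and \eqref{c4} holds for some $p'$ with $q:=p$ and $s:=(1+\eta)t$. Again $\B(q,s)\subset D'$, so $(x',p')\in\A(\W)$ and $\|p'-\bar p\|<\epsilon$. Finally, $(x-x')/\tau=-h'/\tau$ is at distance less than $\epsilon$ from $w$.
\end{proof}

\begin{pro}\label{tangent}
Let $\W=(V,W,D)$ be a window, $\bar p\in P(\W)\cap D$ and $-\bar w\in\widehat N(\bar p,P(\W))$. For every $\epsilon>0$ there are $(x,p)\in\A(\W)$ and $w\in T(x,\dom f)$ such that $\|p-\bar p\|<\epsilon$ and $\|w-\bar w\|<\epsilon$.
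\end{pro}

\begin{proof}
If $\bar w=0$, take $w=0$. Otherwise we may assume that $\epsilon<\|\bar w\|$. Put $\epsilon_k:=2^{-k-2}\epsilon$. Starting from $(\W_0,\bar p_0,w_0):=(\W,\bar p,\bar w)$, we construct windows $\W_k=(V_k,W_k,D_k)$ and vectors
\[
\bar p_k\in P(\W_k)\cap D_k,\qquad -w_k\in\widehat N(\bar p_k,P(\W_k)),\qquad\|w_{k+1}-w_k\|\le\epsilon_k .
\]
The last condition ensures that $w_k\ne0$.

Given the $k$th triple, choose $r\in(0,\epsilon_k)$ such that $\B(\bar p_k,2r)\subset D_k$ and
\begin{equation}\label{t1}
\la p-\bar p_k,w_k\ra+\tfrac{\epsilon_k}2\|p-\bar p_k\|\ge0\qquad\text{for all }p\in P(\W_k)\cap\B(\bar p_k,r).
\end{equation}
Let $D_{k+1}$ be the open ball of radius $r$ about $\bar p_k$. Lemma~\ref{chord} gives $(x_k,p_k)\in\A(\W_k)$, $y_k\in\dom f$ and $\tau_k\in(0,\epsilon_k)$ with
\[
\Big\|\frac{y_k-x_k}{\tau_k}-w_k\Big\|<\epsilon_k,\qquad
\|p_k-\bar p_k\|<\frac{\epsilon_kr}{16(\|w_k\|+\epsilon_k)}<\frac r2 .
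\]
By Lemma~\ref{refine}, there is $\W_{k+1}\prec\W_k$ with third component $D_{k+1}$ such that $(x_k,p_k)\in\A(\W_{k+1})$ and $\diam W_{k+1}<\epsilon_k\tau_k$. Since $P(\W_{k+1})\subset P(\W_k)\cap\B(\bar p_k,r)$, inequality \eqref{t1} allows us to apply Lemma~\ref{bp} in $X^*$ to
\[
g:=\la\cdot-\bar p_k,w_k\ra+\delta_{P(\W_{k+1})},
\]
with $c=\bar p_k$, $z_0=p_k$, $a=b=\epsilon_k/2$ and $\lambda=r/2$. We get $\bar p_{k+1}\in P(\W_{k+1})\cap D_{k+1}$ and a vector $e\in w_k+\widehat N(\bar p_{k+1},P(\W_{k+1}))$ with $\|e\|\le\epsilon_k$. Setting $w_{k+1}:=w_k-e$ completes the step.

By Lemma~\ref{limit}, some pair $(x,p)$ belongs to every $\A(\W_k)$. Since $p\in D_1$, we have $\|p-\bar p\|<\epsilon$. The limit $w:=\lim w_k$ satisfies $\|w-\bar w\|\le\epsilon/2$. Both $x$ and $x_k$ lie in $W_{k+1}$, so $\|x-x_k\|<\epsilon_k\tau_k$. Therefore $(y_k-x)/\tau_k\to w$, and $w\in T(x,\dom f)$.
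\end{proof}

We apply this proposition at a near-minimizer of a convex function of the subgradient.

\begin{lem}\label{step}
Let $H(p):=\max_{j\le m}\{Q(v_j,p)-\alpha_j\}$, where $v_j\in X$ and $\alpha_j\in\R$. Let $\W$ be a window with $D=\{H<0\}$, and let $(x_0,p_0)\in\A(\W)$. For every $\eta>0$ there are $(x,p)\in\A(\W)$, $w\in T(x,\dom f)$ and $v\in\co\{v_1,\dots,v_m\}$ such that
\[
H(p)<H(p_0)+\eta\qquad\text{and}\qquad Q(v+w,p)<\eta .
\]
\end{lem}

\begin{proof}
Let $0<\theta<\min\{1,-H(p_0)\}$. Ekeland's principle gives $p_1\in P(\W)$ with $H(p_1)\le H(p_0)$ that minimizes $H+\frac\theta2\|\cdot-p_1\|$ over $P(\W)$. By the fuzzy sum rule, there are $\bar p\in P(\W)$, $q\in X^*$, $-\bar w\in\widehat N(\bar p,P(\W))$ and $u\in\partial H(q)$ with
\[
\|q-\bar p\|<\theta,\qquad H(\bar p)<H(p_0)+\theta,\qquad\|u-\bar w\|<\theta .
\]
In particular, $\bar p\in D$. The formula for the subdifferential of a maximum of convex functions gives $u=J^{-1}q-v$ with $v\in\co\{v_1,\dots,v_m\}$. Proposition~\ref{tangent} now provides $(x,p)\in\A(\W)$ and $w\in T(x,\dom f)$ with
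\[
\|p-\bar p\|<\theta,\qquad\|p-q\|<2\theta,\qquad\|v+w-J^{-1}q\|<2\theta .
\]
The functions $H$ and $Q$ are Lipschitz on bounded sets, and $Q(J^{-1}q,q)=0$. The conclusion follows for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to obtain \eqref{main1} with $m\ge1$. Indeed, we can then add to the list the tangent vectors $0,tv_1,\dots,tv_m$ and replace $\epsilon$ by a smaller $\epsilon'$. This gives
\[
\|p\|^2<\|p_0\|^2+2\epsilon',\qquad\la p,v_j\ra>\la p_0,v_j\ra-t^{-1}\big(\tfrac12\|p_0\|^2+\epsilon'\big),
\]
and \eqref{main2} follows for $t$ large and $\epsilon'$ small.

For $x\in\Omega$, let $\mathcal D(x)$ be the family of nonempty sets defined by finitely many inequalities $Q(v,\cdot)<\alpha$ with $v\in T(x,\Omega)$, at least one inequality being present. These sets are bounded, open and convex. The inequalities \eqref{main1} define a set $D_0\in\mathcal D(x_0)$. By Lemma~\ref{refine}, there is a window $\W_0=(V_0,W_0,D_0)$ with $(x_0,p_0)\in\A(\W_0)$ and $\diam W_0<\epsilon$.

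We construct windows $\W_{k+1}\prec\W_k$, pairs $(x_k,p_k)\in\A(\W_k)$ and vectors $u_k\in X$ such that $D_k\in\mathcal D(x_k)$, $\diam W_{k+1}<2^{-k}$, and
\begin{equation}\label{o1}
Q(u_k,\cdot)<2^{-k}\ \text{ on }D_{k+1},\qquad d(u_k,T(\cdot,\Omega))<2^{-k}\ \text{ on }W_{k+1}.
\end{equation}
Suppose that $\W_k$ and $(x_k,p_k)$ are given. Write $D_k=\{H<0\}$, where $H=\max_j\{Q(z_j,\cdot)-\alpha_j\}$ and $z_j\in T(x_k,\Omega)$. Put $\gamma:=-H(p_k)/4>0$, and let $0<\eta<\min\{1,\gamma\}$.

By sleekness, $x_k$ has a $d_f$-open neighborhood $\widetilde W\subset W_k$ on which $d(z_j,T(\cdot,\Omega))<\eta$ for all $j$. Apply Lemma~\ref{step} to the window $(V_k,\widetilde W,D_k)$. We obtain $(x_{k+1},p_{k+1})\in\A(\W_k)$ with $x_{k+1}\in\widetilde W$, a vector $w\in T(x_{k+1},\Omega)$, and convex coefficients $\mu_j$ such that
\[
H(p_{k+1})<-3\gamma,\qquad Q\Big(w+\sum_j\mu_jz_j,\ p_{k+1}\Big)<\eta .
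\]
Choose $z_j'\in T(x_{k+1},\Omega)$ with $\|z_j'-z_j\|<\eta$. Since this cone is convex, it contains $u_k:=w+\sum_j\mu_jz_j'$. Define
\[
D_{k+1}:=\big\{p\ \big|\ Q(u_k,p)<2^{-k},\ \ Q(z_j',p)<\alpha_j-2\gamma\ \text{ for all }j\big\}.
\]
By \eqref{Q}, the vectors $u_k$ and $z_j'$ and the sets $D_k$ and $D_{k+1}$ have a bound independent of $\eta$. We may therefore fix $\eta$ in advance so small that $Q(u_k,p_{k+1})<2^{-k}$ and $|Q(z_j',\cdot)-Q(z_j,\cdot)|<\gamma$ on $D_k\cup D_{k+1}$. Then $p_{k+1}\in D_{k+1}$, so $D_{k+1}\in\mathcal D(x_{k+1})$. Moreover, $H<-\gamma$ on $D_{k+1}$, so $D_{k+1}\Subset D_k$. Lemma~\ref{refine} and sleekness at $x_{k+1}$ now give the required window $\W_{k+1}$.

Next we show that $\diam D_k\to0$. The sets $\cl D_k$ are nested and weakly compact, so they have a common point $p$. Let $q_k\in D_{k+1}$ be arbitrary. The points $p$, $q_k$ and $(p+q_k)/2$ all lie in $\cl D_{k+1}$. By \eqref{Q} and \eqref{o1}, their norms differ from $\|u_k\|$ by at most $2^{(1-k)/2}$. Hence $\|q_k\|\to\|p\|$ and $\|p+q_k\|\to2\|p\|$. Local uniform convexity of $X^*$ gives $q_k\to p$, as needed.

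By Lemma~\ref{limit}, there is $x$ with $(x,p)\in\A(\W_k)$ for all $k$. Thus $p\in\hd f_\Omega(x)$, $d_f(x,x_0)<\epsilon$, and \eqref{main1} holds. By \eqref{o1} and \eqref{Qconv}, we have $u_k\to J^{-1}p$ and $d(u_k,T(x,\Omega))\to0$. Since the tangent cone is closed, $p\in J(T(x,\Omega))$. Therefore $p\in\hd_\Omega f(x)$.
\end{proof}

The theorem leads to a characterization of sleek sets.

\begin{thm}\label{char}
For a nonempty closed set $\Omega$, the following are equivalent:

{\rm (i)} $\Omega$ is sleek;

{\rm (ii)} whenever $f$ is lsc relative to $\Omega$ and $p\in J(T(\bar x,\Omega))$ is a norm limit of $p_k\in\hd f_\Omega(x_k)$ with $x_k\tof\bar x$, it is also a norm limit of $p_k'\in\hd_\Omega f(x_k')$ with $x_k'\tof\bar x$.
\end{thm}

\begin{proof}
Assume (i). Put $v:=J^{-1}p$ and choose $v_k\in T(x_k,\Omega)$ with $v_k\to v$. Then $Q(v_k,p_k)\to0$. Theorem~\ref{main} gives $x_k'\tof\bar x$ and $p_k'\in\hd_\Omega f(x_k')$ with $Q(v_k,p_k')\to0$. The sequence $\{p_k'\}$ is bounded, so $Q(v,p_k')\to0$. Hence $p_k'\to p$ by \eqref{Qconv}.

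If (i) fails, there are $\bar x\in\Omega$, $v\in T(\bar x,\Omega)$, $\eta>0$ and points $x_k\in\Omega\setminus\{\bar x\}$ with $x_k\to\bar x$ and $d(v,T(x_k,\Omega))\ge\eta$. Let $f(x):=-\|x-\bar x\|^{1/2}$ on $\{\bar x,x_1,x_2,\dots\}$, and $f:=\infty$ elsewhere. Then $\hd f(x_k)=X^*$, so (ii) would apply to $p=Jv$. But $\hd f(\bar x)=\emptyset$, so every exact relative subgradient $p'$ of $f$ satisfies $\|J^{-1}p'-v\|\ge\eta$. Since $J^{-1}$ is continuous, (ii) fails.
\end{proof}

\section{Decomposition Rules via Relative Subdifferentials}

In this section we prove \eqref{D} and then test its assumptions on examples.

\begin{thm}[Decomposition rule]\label{dec}
Let $\Omega$ be closed, let $f$ be lsc relative to $\Omega$, and let $\bar x\in\Omega\cap\dom f$.

{\rm (i)} If $\Omega$ is sleek, then $\partial f_\Omega(\bar x)\subset\partial^0_\Omega f(\bar x)+N^c(\bar x,\Omega)$.

{\rm (ii)} If $\dim X<\infty$, then for every $q\in\partial f_\Omega(\bar x)$ there is $p\in\partial_\Omega f(\bar x)$ with $q-p\in N^c(\bar x,\Omega)$ and $\|p\|\le\|q\|$.

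In either case,
\[
\partial f_\Omega(\bar x)+N^c(\bar x,\Omega)=\partial_\Omega f(\bar x)+N^c(\bar x,\Omega).
\]
\end{thm}

\begin{proof}
The final equality follows from (i) or (ii), because $\partial_\Omega f\subset\partial f_\Omega$ and $N^c(\bar x,\Omega)$ is a convex cone. Let $q\in\partial f_\Omega(\bar x)$. By Remark~\ref{epsrem}, $q$ is the weak limit of $q_i\in\hd f_\Omega(x_i)$ with $x_i\tof\bar x$.

(i) Put $R:=1+\sup_i\|q_i\|$ and
\[
E_k:=\B(0,R)\cap\bigcup\big\{\hd_\Omega f(x)\ \big|\ d_f(x,\bar x)<1/k\big\}.
\]
Fix $k$ and a finite set $F\subset T(\bar x,\Omega)$. By sleekness, each $v\in F$ is a limit of vectors in $T(x_i,\Omega)$. Apply \eqref{main2} to these vectors at $(x_i,q_i)$, with $i$ large and $\epsilon$ small. We find $p\in E_k$ such that $\la p-q,v\ra\ge-1/k$ for all $v\in F$. By weak compactness, there is a single $p$ that lies in the weak closure of every $E_k$ and satisfies $\la p-q,v\ra\ge0$ for all $v\in T(\bar x,\Omega)$. Thus $q-p\in N^c(\bar x,\Omega)$.

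It remains to pass to a sequence, which is a standard step (cf.\ \cite{BF}). In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. Choose such a sequence for $p$ in each $E_k$. All these sequences lie in a separable reflexive subspace, on whose bounded sets the weak topology is metrizable. Hence there are $p_k\in E_k$ converging weakly to $p$, and $p\in\partial^0_\Omega f(\bar x)$.

(ii) Now $q_i\to q$. We first show that, for $v_1,\dots,v_m\in T^c(\bar x,\Omega)$, there is $p\in\partial_\Omega f(\bar x)$ with
\begin{equation}\label{fin}
Q(v_j,p)\le Q(v_j,q)\qquad(j=1,\dots,m).
\end{equation}
Apply Lemmas~\ref{refine}(i) and~\ref{step} at $(x_i,q_i)$ with $\alpha_j:=Q(v_j,q_i)+1/i$. We obtain $y_i\tof\bar x$, $p_i\in\hd f_\Omega(y_i)$, $w_i\in T(y_i,\Omega)$ and $z_i\in\co\{v_1,\dots,v_m\}$ with
\[
Q(v_j,p_i)<Q(v_j,q_i)+1/i,\qquad Q(z_i+w_i,p_i)<1/i .
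\]
By \eqref{Q}, these sequences are bounded. Along a subsequence, $p_i\to p$, $w_i\to w$ and $z_i\to z\in T^c(\bar x,\Omega)$. Then \eqref{fin} holds, and $z+w=J^{-1}p$.

We claim that $d(z+w_i,T(y_i,\Omega))\to0$. Given $\eta>0$, we have $d(y+\tau z,\Omega)\le\eta\tau$ for all $y\in\Omega$ near $\bar x$ and all small $\tau>0$. Fix a large $i$, and take $\tau_n\to0^+$ and $w^n\to w_i$ with $y_i+\tau_nw^n\in\Omega$. For large $n$ there is $u^n\in\B(z+w^n,\eta)$ with $y_i+\tau_nu^n\in\Omega$. As $\dim X<\infty$, the sequence $\{u^n\}$ has a cluster point. This point lies in $T(y_i,\Omega)\cap\B(z+w_i,\eta)$, which proves the claim.

Thus there are $u_i\in T(y_i,\Omega)$ with $u_i\to J^{-1}p$. We have $Ju_i\in\hd^{\epsilon_i}_\Omega f(y_i)$ with $\epsilon_i:=\|Ju_i-p_i\|\to0$. Hence $p\in\partial_\Omega f(\bar x)$.

In finite dimensions, $\partial_\Omega f(\bar x)$ is closed, and each inequality in \eqref{fin} defines a compact set. So a single $p\in\partial_\Omega f(\bar x)$ satisfies $Q(v,p)\le Q(v,q)$ for all $v\in T^c(\bar x,\Omega)$. Taking $v=0$ gives $\|p\|\le\|q\|$. Replacing $v$ by $tv$ and letting $t\to\infty$ gives $\la q-p,v\ra\le0$.
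\end{proof}

For uniformly smooth norms, such as those of Hilbert spaces and of $L^r$ with $1<r<\infty$, the parameter $\epsilon$ can be removed from the definition of $\partial_\Omega f$ on sleek sets.

\begin{cor}
If $X$ is in addition uniformly smooth, $\Omega$ is sleek and $f$ is lsc relative to $\Omega$, then $\partial_\Omega f=\partial^0_\Omega f$.
\end{cor}

\begin{proof}
Let $p_k\in\hd_\Omega^{\epsilon_k}f(x_k)$ converge weakly, with $x_k\tof\bar x$ and $\epsilon_k\to0$. Remark~\ref{epsrem} and sleekness at $x_k$ give $y_k\tof\bar x$, $q_k\in\hd f_\Omega(y_k)$ and $v_k\in T(y_k,\Omega)$ with $q_k-p_k\to0$ and $v_k-J^{-1}p_k\to0$. Then $Q(v_k,p_k)\to0$ and $Q(v_k,q_k)\to0$.

Theorem~\ref{main} gives $x_k'\tof\bar x$ and $p_k'\in\hd_\Omega f(x_k')$ with $Q(v_k,p_k')\to0$. By \eqref{Q} and the convexity of $Q(v_k,\cdot)$, the norms of $p_k$, $p_k'$ and their midpoint all equal $\|v_k\|+o(1)$. Since $X^*$ is uniformly convex, $p_k-p_k'\to0$.
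\end{proof}

\begin{exam}
(i) [\emph{Failure for general closed sets in infinite dimensions}] Let $X:=\R\times L^2(\R)$ with its Hilbert norm, and fix $\phi\in C_c^1(\R)$ with $\|\phi\|_2=1$. Put $\psi(0):=0$ and $\psi(s):=s\,\phi(\cdot-\log s)$ for $s>0$. Then $\psi$ is Lipschitz, $\|\psi(s)\|_2=s$, and $\psi(s)/s\to0$ weakly as $s\to0^+$. Define
\[
S:=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad u(t):=t\,\psi(d(t,S)),\qquad f:=\delta_{S\times\{0\}},
\]
and let $\Omega$ be the graph of $u:\R\to L^2(\R)$.

The Lipschitz constant of $u$ on $[-r,r]$ tends to $0$ with $r$. Hence $T(0,\Omega)=T^c(0,\Omega)=\R\times\{0\}$. At $t=1/k$, the difference quotients of $u$ tend weakly to $0$, while their norms tend to $1/k$. Hence $T((1/k,0),\Omega)=\{0\}$. The points $(1/k,0)$ are isolated in $\dom f$, and it follows that
\[
\partial f_\Omega(0)=X,\qquad\partial_\Omega f(0)=(-\infty,0]\times\{0\},\qquad N^c(0,\Omega)=\{0\}\times L^2(\R).
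\]
So \eqref{D} fails at the origin.

(ii) [\emph{The Clarke normal cone is needed}] In the Euclidean plane, let $\Omega$ be the union of the rays from the origin through $(1,0)$ and $(1,1)$. Let $f$ be the indicator function of the first ray. Then $\partial_\Omega f(0)=\{0\}$ and $\partial f_\Omega(0)=\{p\mid p_1\le0\}$. The limiting normal cone to $\Omega$ at the origin is
\[
\{p\mid p_1\le0,\ p_1+p_2\le0\}\cup\R(0,1)\cup\R(1,-1).
\]
It does not contain $(-1,2)$, so it cannot replace $N^c$ in Theorem~\ref{dec}(ii).
\end{exam}

\section{Mean Value Theorems and Convexity via Exact Relative Subgradients}

This section applies the preceding results to the questions studied in \cite[Section~5]{TCQ}. In the first theorem, the subgradients are exact, and they are taken relative to one fixed convex set for all segments in it.

\begin{thm}[Mean value theorem]\label{mvt}
Let $C$ be closed and convex, and let $f$ be lsc relative to $C$. Let $a\in C\cap\dom f$ and $b\in C$, and let $r\le f(b)-f(a)$ be a real number. Put $\gamma(t):=a+t(b-a)$. The function $\varphi(t):=f(\gamma(t))-rt$ attains its minimum over $[0,1]$ at some $\bar t<1$. For any such $\bar t$, there are $x_k\tof\gamma(\bar t)$ and $p_k\in\hd_Cf(x_k)$ with
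\[
\liminf_{k\to\infty}\la p_k,b-a\ra\ge r,\qquad\liminf_{k\to\infty}\la p_k,b-x_k\ra\ge(1-\bar t)r .
\]
If $\bar t>0$, then in addition $\la p_k,b-a\ra\to r$.
\end{thm}

\begin{proof}
The point $\bar t$ exists because $\varphi$ is lsc and $\varphi(0)\le\varphi(1)$. We begin with the usual penalization. Let $U$ be a closed neighborhood of $[a,b]$ on which $f_C$ is bounded below. On $U\times[0,1]$, put
\[
\Psi_k(y,t):=f_C(y)-rt+(t-\bar t)^2+\tfrac k2\|y-\gamma(t)\|^2 .
\]
Ekeland's principle gives $(y_k,t_k)$ with $\Psi_k(y_k,t_k)\le\varphi(\bar t)$ that minimizes $\Psi_k(y,t)+k^{-1}(\|y-y_k\|+|t-t_k|)$. Then $y_k-\gamma(t_k)\to0$. Lower semicontinuity and compactness of $[0,1]$ give $\liminf_k(f_C(y_k)-rt_k)\ge\varphi(\bar t)$. Therefore
\[
t_k\to\bar t,\qquad y_k\tof\gamma(\bar t),\qquad k\|y_k-\gamma(t_k)\|^2\to0 .
\]
Put $q_k:=kJ(\gamma(t_k)-y_k)$, so that $\|q_k\|\,\|y_k-\gamma(t_k)\|\to0$. Minimality in $y$ gives $q_k\in\hd_{1/k}f_C(y_k)$ for large $k$. Minimality in $t$ gives $\liminf_k\la q_k,b-a\ra\ge r$, with convergence to $r$ if $\bar t>0$.

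By Remark~\ref{epsrem}, choose $y_k'$ near $y_k$ and $q_k'\in\hd f_C(y_k')$ with $\|q_k'-q_k\|\le2/k$. Apply Theorem~\ref{main} at $(y_k',q_k')$ to the tangent vectors $a-y_k'$ and $b-y_k'$. We get $p_k\in\hd_Cf(x_k)$ with
\[
\|p_k\|\le\|q_k\|+3/k,\qquad\la p_k-q_k',z-y_k'\ra\ge-1/k\quad\text{for }z\in\{a,b\}.
\]
Both $y_k'$ and $x_k$ can be taken within $d_f$-distance $k^{-1}(1+\|q_k\|)^{-1}$ of $y_k$. Then $\la p_k,x_k-\gamma(t_k)\ra\to0$, and
\[
\liminf_{k\to\infty}\la p_k-q_k,z-\gamma(t_k)\ra\ge0\quad\text{for }z\in\{a,b\}.
\]
All assertions now follow from $b-\gamma(t_k)=(1-t_k)(b-a)$ and $a-\gamma(t_k)=-t_k(b-a)$.
\end{proof}

For Lipschitz functions, the set need not be convex, and the subgradient is found on the given curve.

\begin{cor}[Mean value inequality along curves]
Let $\Omega$ be sleek, let $f$ be finite and locally Lipschitz on $\Omega$, and let $\gamma:[0,1]\to\Omega$ be Lipschitz. Then there are a point $t\in(0,1)$ of differentiability of $\gamma$ and $p\in\partial^0_\Omega f(\gamma(t))$ such that
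\[
\la p,\gamma'(t)\ra\ge f(\gamma(1))-f(\gamma(0)).
\]
\end{cor}

\begin{proof}
Since $X$ is reflexive, there is $t\in(0,1)$ at which $\gamma$ and $f\circ\gamma$ are differentiable and $\beta:=(f\circ\gamma)'(t)\ge f(\gamma(1))-f(\gamma(0))$. Put $x:=\gamma(t)$ and $v:=\gamma'(t)\in T(x,\Omega)$. By Theorem~\ref{dec}(i), it suffices to find $q\in\partial f_\Omega(x)$ with $\la q,v\ra\ge\beta$.

Let $f$ be $\ell$-Lipschitz on $\Omega\cap U$, where $U$ is a closed ball about $x$ and $\ell>0$. The function
\[
\tilde f(z):=\inf_{y\in\Omega\cap U}\{f(y)+2\ell\|z-y\|\}
\]
is Lipschitz on $X$ and equals $f$ on $\Omega\cap U$. Hence $k(\tilde f(x+v/k)-\tilde f(x))\to\beta$. Theorem~\ref{mvt} with $C=X$ gives $z_k\to x$ and a bounded sequence $q_k\in\hd\tilde f(z_k)$ with $\liminf_k\la q_k,v\ra\ge\beta$.

Let $y_k$ attain the infimum defining $\tilde f(z_k)$ up to an error $\eta_k\to0^+$. Then $\ell\|y_k-x\|\le4\ell\|z_k-x\|+\eta_k$, so $y_k\to x$. There is $\rho_k>0$, independent of $\eta_k$, such that for $y\in\Omega\cap U\cap\B(y_k,\rho_k)$,
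\[
f(y)-f(y_k)+\eta_k\ge\tilde f(z_k+y-y_k)-\tilde f(z_k)\ge\la q_k,y-y_k\ra-\tfrac1k\|y-y_k\| .
\]
If the $\eta_k$ are small enough, Lemma~\ref{bp} gives Fr\'echet subgradients of $f_\Omega$ in $\B(q_k,2/k)$ at points of $\Omega$ tending to $x$. Any weak subsequential limit $q$ of $\{q_k\}$ is therefore as required.
\end{proof}

Recall that a subset of $X\times X^*$ is \emph{monotone} if $\la p-q,x-y\ra\ge0$ for any two of its elements $(x,p)$ and $(y,q)$. A mapping is monotone if its graph is. We use two classical results. A proper lsc function on $X$ whose Fr\'echet subdifferential is monotone is convex; see \cite{CJT} and \cite[Theorem~3.56]{Mor}. The subdifferential of a proper lsc convex function is maximal monotone and determines the function up to an additive constant \cite{Roc}.

\begin{thm}[Convexity and monotonicity]\label{conv}
Let $C$ be closed and convex, and let $f$ be lsc relative to $C$. The following are equivalent:

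{\rm (i)} $f_C$ is convex;

{\rm (ii)} $\partial_Cf$ is monotone;

{\rm (iii)} $\hd_Cf$ is monotone;

{\rm (iv)} the graph of $\hd_Cf$ is maximal among the monotone subsets of
\[
\{(x,p)\mid x\in C,\ p\in J(T(x,C))\}.
\]
\end{thm}

\begin{proof}
Since $\hd_Cf\subset\partial_Cf\subset\partial f_C$, we have (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Clearly (iv)$\Rightarrow$(iii). For the other implications, let $p\in\hd f_C(x)$ and $y\in C$. As $y-x\in T(x,C)$, Theorem~\ref{main} gives $x_k\to x$ and a bounded sequence $p_k\in\hd_Cf(x_k)$ with
\begin{equation}\label{dom}
\liminf_{k\to\infty}\la p_k,y-x\ra\ge\la p,y-x\ra .
\end{equation}

Assume (iii), and let also $q\in\hd f_C(y)$. Choose $(y_k,q_k)$ in the same way for the direction $x-y$. Monotonicity gives $\la p_k,y_k-x_k\ra+\la q_k,x_k-y_k\ra\le0$. Since $\{p_k\}$ and $\{q_k\}$ are bounded, \eqref{dom} yields $\la p,y-x\ra+\la q,x-y\ra\le0$. Thus $\hd f_C$ is monotone, and (i) follows.

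Assume (i). Let $(y,q)\in C\times X^*$ satisfy $\la p'-q,x'-y\ra\ge0$ whenever $p'\in\hd_Cf(x')$. By \eqref{dom}, we have $\la p-q,x-y\ra\ge0$ whenever $p\in\partial f_C(x)=\hd f_C(x)$. Maximal monotonicity gives $q\in\partial f_C(y)$. If also $q\in J(T(y,C))$, then $q\in\hd_Cf(y)$. This proves (iv).
\end{proof}

\begin{cor}[Integration]
Let $C$ be closed and convex, let $f$ and $g$ be lsc relative to $C$, and let $g_C$ be convex. If $\hd_Cf(x)\subset\partial g_C(x)$ for all $x\in C$, then $f_C=g_C+c$ for some $c\in\R$.
\end{cor}

\begin{proof}
By Theorem~\ref{conv}, $f_C$ is convex. The last paragraph of its proof applies to every $(y,q)$ with $q\in\partial g_C(y)$. Hence $\partial g_C\subset\partial f_C$, and equality holds by maximality.
\end{proof}

\begin{remark}
Reflexivity is necessary for the implication (iii)$\Rightarrow$(i) of Theorem~\ref{conv}. On a nonreflexive space, James' theorem provides a functional $p$ that does not attain its norm. No positive multiple of $p$ lies in the range of the duality mapping. For the nonconvex function $f(x):=\arctan\la p,x\ra$, the mapping $\hd_Xf$ therefore has an empty graph and is monotone.
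\end{remark}

\section{Concluding Remarks}

We worked in reflexive spaces with locally uniformly convex norm and dual norm. On sleek sets, and on all closed sets in finite dimensions, the relative limiting subdifferential of an lsc function $f$ agrees with $\partial f_\Omega$ up to the Clarke normal cone. On sleek sets the exact relative subgradients suffice for this purpose. On convex sets they satisfy a mean value theorem, detect convexity, and determine a convex function up to a constant.

Two questions are not settled here. First, our proof of Theorem~\ref{dec}(ii) uses relative $\epsilon$-subgradients, and we do not know whether $\partial_\Omega f$ can be replaced there by $\partial_\Omega^0f$. Second, the construction in Section~3 uses the local uniform convexity of both norms, and we do not know whether Theorem~\ref{conv} holds for every equivalent norm on a reflexive space.

\end{document}
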